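\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exe}{Example}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}

\title{Causal Inference in Boolean Polytrees\\ Is Either Polynomial or \ER-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of structural equations and a data set determine an interval for each causal query. Zaffalon, Antonucci and Caba\~nas showed that computing this interval is NP-hard for interventional queries on polytrees. We show that the problem is complete for the existential theory of the reals, \ER. Hardness persists when every variable, latent or manifest, is Boolean, the degree is bounded, a model compatible with the data is supplied, and the interval is promised to be either $[0,0]$ or $[0,1]$. We also find exactly where this hardness begins. Suppose that the manifest variables are Boolean and that each has at most $k$ latent parents with at most $r$ states. If $k=1$ or $k=r=2$, we compute the interval to any precision in polynomial time. In every other case the problem is \ER-complete, and any non-trivial approximation is \ER-hard. Both results come from a description of the set on which the likelihood is maximal.
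\end{abstract}

\section{Introduction}\label{sec:intro}
In a \emph{partially specified structural causal model} (PSCM), the graph and the structural equations (SEs) are known, but the distributions of the exogenous variables are not. Observations of the endogenous variables confine those distributions to a set $\K$, on which the likelihood is maximal. A causal query is answered by its minimum and maximum over $\K$.

General methods approach these bounds through credal networks \cite{journal}, polynomial programming \cite{duarte,zhang}, or repeated runs of the causal EM algorithm \cite{cem}. The last method was motivated by a hardness theorem: interventional queries are NP-hard in polytree-shaped PSCMs (\cite[Thm.~2]{cem}; \cite[Thm.~3]{journal}). Its proof transfers a result on credal networks \cite{rocha}. For such networks, inference on polytrees is NP-hard with ternary variables \cite{maua} and polynomial with Boolean ones \cite{twou}. As far as we know, NP-hardness is still the best published lower bound for polytree-shaped PSCMs; it is the one quoted in \cite{rossetto}.

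Another line of work relates causal reasoning to \ER, the class of problems that reduce in polynomial time to deciding existential sentences over the reals. One has $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$ \cite{canny}, and the first inclusion is believed to be strict. Satisfiability of causal formulae with polynomial terms is \ER-complete \cite{mosse}, and related hardness results hold when the graph is prescribed \cite{blaser}. The input in those problems is a formula, which can relate the probabilities of freely chosen events. In our problem the only input is a tree of known equations and a list of observations.

In this paper we prove that bounding an interventional query in a polytree is \ER-complete. The hard models have only Boolean variables and bounded degree, and it is hard even to tell a query that is identifiable and equal to zero from one whose bounds are vacuous. The tractability of Boolean credal polytrees therefore fails for causal ones. We then give a polynomial algorithm that covers all the cases, in the parameters of Tab.~\ref{tab:main}, which the reduction does not reach. The resulting dichotomy, Thm.~\ref{th:main}, is our main result.

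\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& $k=1$ & $k=2$ & $k\geq3$\\
\midrule
$r=2$ & polynomial & polynomial & \ER-complete\\
$r\geq3$ & polynomial & \ER-complete & \ER-complete\\
\bottomrule
\end{tabular}
\caption{Interventional bounds in polytrees whose endogenous variables are Boolean and have at most $k$ exogenous parents, each with at most $r$ states.}\label{tab:main}
\end{table}

The paper proceeds as follows. Sect.~\ref{sec:scm} fixes the setting. Sect.~\ref{sec:lik} describes $\K$ on the two sides of the dichotomy. Sect.~\ref{sec:main} derives the complexity results. Sect.~\ref{sec:ctx} examines what they require of the data. Conclusions are in Sect.~\ref{sec:conc} and all proofs in Appendix~\ref{sec:app}.

\section{Structural Causal Models}\label{sec:scm}
A PSCM $M$ is based on a directed acyclic graph. Its roots are the exogenous variables and its other nodes are the endogenous ones. Every variable has finitely many states, at least two. Each endogenous variable is a surjective function of its parents, given as a table. We call $M$ a \emph{polytree} if its graph, exogenous nodes included, has no undirected cycle. We call it \emph{jointly surjective} if every joint endogenous state is produced by some exogenous state. Joint surjectivity is assumed in \cite{cem}; our algorithm does not need it, and we prove hardness both with and without it.

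A \emph{quantification} $\theta$ assigns a probability mass function (PMF) to each exogenous variable. These variables are independent. Boolean variables take the values $\pm1$, so the PMF of a Boolean $U$ is given by its \emph{bias} $m_U:=E[U]\in[-1,1]$.

Deleting the arcs between endogenous nodes splits the graph into \emph{c-components} \cite{tian}. Let $\bm{X}^{(c)}$ be the endogenous nodes of component $c$, and $\bm{Z}^{(c)}$ their endogenous parents. In a polytree these two sets are disjoint, since an arc within $\bm{X}^{(c)}$ would close a cycle. A state $\bm{z}$ of $\bm{Z}^{(c)}$ is a \emph{context}. Let $Q^{(c)}_\theta(\cdot|\bm{z})$ be the PMF of $\bm{X}^{(c)}$ produced by the SEs when $\bm{Z}^{(c)}$ is held at $\bm{z}$. The joint endogenous PMF is the product of the $Q^{(c)}_\theta$.

A data set $\D$ is a list of complete endogenous records, with counts $n(\cdot)$. Its log-likelihood is
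\[
LL(\theta)=\sum_c\sum_{\bm{x},\bm{z}}n(\bm{x},\bm{z})\log Q^{(c)}_\theta(\bm{x}|\bm{z})\,,
\]
where $\bm{x}$ and $\bm{z}$ range over the states of $\bm{X}^{(c)}$ and $\bm{Z}^{(c)}$. Let $\K$ be the set of quantifications such that
\begin{equation}\label{eq:K}
Q^{(c)}_\theta(\bm{x}|\bm{z})=\frac{n(\bm{x},\bm{z})}{n(\bm{z})}\qquad\text{for all $c$, $\bm{x}$ and $\bm{z}$ with $n(\bm{z})>0$.}
\end{equation}
The data are \emph{$M$-compatible} if $\K\neq\emptyset$. In that case Gibbs' inequality shows that $\K$ is exactly the set of maximisers of $LL$. This is \cite[Thm.~1]{cem}, for a topological order that lists the components one at a time. Note that $\K$ is a product of compact sets $\K^{(c)}$, one for each component.

An \emph{interventional query} is a function $q(\theta)=P_\theta(Y=y\,|\,\mathrm{do}(\bm{s}))$, where $Y$ is an endogenous variable and $\bm{s}$ assigns values to some other endogenous variables. Its \emph{bounds} are $\underline{q}:=\min_\K q$ and $\overline{q}:=\max_\K q$.

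For $k\geq1$ and $r\geq2$, let $\mathcal{P}(k,r)$ be the class of polytree PSCMs in which every endogenous variable is Boolean and has at most $k$ exogenous parents, and every exogenous variable has at most $r$ states. The numbers of endogenous parents and of children are unrestricted.

\section{The Likelihood Plateau}\label{sec:lik}
When $k=1$, each component has at most one exogenous variable, Eq.~\eqref{eq:K} is linear, and $\K$ is a product of polytopes \cite{journal}. A second exogenous parent already destroys convexity.

\begin{exe}\label{ex:link}
Let $X_1=UB$ and $X_2=BV$, where $U,B,V$ are Boolean and exogenous. Suppose that other observations force $m_B=0$. Then
\[
P(x_1,x_2)=\tfrac14(1+m_Um_V\,x_1x_2)\,,
\]
so the data determine $\gamma=m_Um_V$ and nothing else about $U$ and $V$. For $\gamma\neq0$ this is a hyperbola. For $\gamma=0$ it is the disjunction `$m_U=0$ or $m_V=0$'.
\end{exe}

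Eq.~\eqref{eq:K} constrains the joint PMF of a whole component, however large. Nevertheless, in $\mathcal{P}(2,2)$ the only interactions it creates are hyperbolas and disjunctions of this kind.

\begin{thm}\label{th:structure}
Let $M\in\mathcal{P}(2,2)$ and let $c$ be a component. In polynomial time one can either find that $\K^{(c)}$ is empty, or compute:
\begin{itemize}
\item a partition of the exogenous variables of $c$ into groups;
\item for each group $g$, a set $S_g\subseteq[-1,1]$ given by univariate polynomial equations and inequalities;
\item for each $U\in g$, an invertible linear fractional map $\varphi_U$ that is finite on $S_g$;
\item a list of clauses, each a disjunction of at most two atoms `$t_g=a$', with $a\in S_g$ rational.
\end{itemize}
All coefficients are rational, and $\K^{(c)}$ consists exactly of the quantifications $m_U=\varphi_U(t_g)$, $U\in g$, whose parameters $t_g\in S_g$ satisfy the clauses.
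\end{thm}

One more parent, or one more state, changes the picture. An instance $\Psi$ of the problem ETR-INV is a set of equations of the forms
\[
x=1\,,\qquad x+y=z\,,\qquad xy=1\,,
\]
in variables ranging over $[1/2,2]$. Deciding whether $\Psi$ has a solution is \ER-complete \cite[Def.~5 and Thm.~7]{aam}.

\begin{thm}\label{th:universal}
Let $(k,r)$ be $(3,2)$ or $(2,3)$. From an instance $\Psi$ of ETR-INV one can construct in polynomial time a model $M\in\mathcal{P}(k,r)$ of maximum degree at most five, a data set $\D$, and a query $q=P(Y=-1\,|\,\mathrm{do}(S=1))$, such that:
\begin{enumerate}
\item[(i)] $q$ takes only the values $0$ and $1$ on $\K$;
\item[(ii)] $\K$ contains a rational point with $q=0$, which the construction returns;
\item[(iii)] $\{\theta\in\K:q(\theta)=1\}$ is homeomorphic to the solution set of $\Psi$;
\item[(iv)] after further records are added to $\D$, the whole of $\K$ is homeomorphic to that solution set.
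\end{enumerate}
The same holds with $M$ jointly surjective if $k$ and the degree bound are increased by one.
\end{thm}

The obstacle is that the equations of $\Psi$ may connect its variables in any pattern, whereas $M$ is a tree with Boolean separators. We replace the bit $B$ of Ex.~\ref{ex:link} by a balanced tree of fair bits. A context switches on one path of this tree, and so reveals the product of the biases at its two ends. Different contexts reuse the tree for different pairs. Since paths have logarithmic length, the full PMF along a path can be written down with polynomially many records.

\section{Complexity of Causal Computations}\label{sec:main}
The two descriptions of $\K$ lead to our main result.

\begin{thm}\label{th:main}
For polytree PSCMs with arbitrary cardinalities, deciding whether some $\theta\in\K$ has $q(\theta)\geq p$, for a given rational $p$, is in \ER. Moreover:
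\begin{enumerate}
\item[(a)] If $k=1$ or $k=r=2$, then on $\mathcal{P}(k,r)$ one can decide $M$-compatibility in polynomial time. For compatible data, one can compute $\underline q$ and $\overline q$ within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.
\item[(b)] For every other pair $(k,r)$, both the above decision problem and $M$-compatibility are \ER-complete on $\mathcal{P}(k,r)$. Distinguishing $[\underline q,\overline q]=[0,1]$ from $[\underline q,\overline q]=[0,0]$ is \ER-hard, even if the degree is at most five and a rational point of $\K$ is supplied.
\end{enumerate}
The conclusions of (b) also hold for jointly surjective polytrees with only Boolean variables, with degree bound six.
\end{thm}

In part (a) we propagate intervals along the tree, as the 2U algorithm does \cite{twou}. For $k=1$ this only combines that idea with the credal representation in \cite{journal}. The new case is $k=r=2$, where $\K$ can be curved and disconnected. The constraints in Thm.~\ref{th:structure} are a continuous analogue of the `0/1/all' constraints of \cite{cooper}, and we handle them by 2-SAT.

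Part (b) has the following consequences.

\begin{cor}\label{cor:main}
On polytrees of bounded degree with only Boolean variables, and for $M$-compatible data:
\begin{enumerate}
\item[(i)] deciding $\overline q\geq p$ is not in NP, unless $\mathrm{NP}=\ER$;
\item[(ii)] approximating $\overline q$ with absolute error below $1/2$, or within any factor, is \ER-hard;
\item[(iii)] deciding non-identifiability, that is $\underline q<\overline q$, is \ER-complete.
\end{enumerate}
\end{cor}

The error in (ii) is optimal, because the constant answer $1/2$ attains it. Unless $\ER\subseteq\mathrm{P}^{\mathrm{NP}}$, no polynomial algorithm can guarantee a smaller error, even with access to a SAT solver. A method that samples $\K$, as the causal EM is designed to do, reports $[0,0]$ on our instances until one of its samples encodes a solution of $\Psi$.

\section{\emph{M}-Compatibility and Unobserved Contexts}\label{sec:ctx}
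The data sets of Thm.~\ref{th:universal} leave many contexts unobserved. Some empty cell is needed in any hardness result for interventional queries on polytrees with compatible data.

\begin{thm}\label{th:positive}
Let $M$ be a polytree and $\D$ be $M$-compatible. Suppose that, for each endogenous variable, every state of its endogenous parents occurs in $\D$. Then every interventional query is constant on $\K$ and is computable in polynomial time.
\end{thm}

One may still ask whether \ER-hardness needs contexts that are unobserved although they have positive probability. It does not, if cardinalities may grow.

\begin{thm}\label{th:exact}
Distinguishing the bounds $[0,1]$ from $[0,0]$ is \ER-hard for jointly surjective PSCMs on the five-node polytree with arcs $W\to X\to Y$ and $U\to Y\leftarrow V$. This holds even if $\K\neq\emptyset$ and every point of $\K$ reproduces the empirical joint PMF of $(X,Y)$ exactly.
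\end{thm}

\section{Conclusions}\label{sec:conc}
Interventional inference in polytree-shaped PSCMs is \ER-complete, and neither Boolean variables, nor bounded degree, nor approximation of the bounds makes it easier. With Boolean endogenous variables, the complexity is decided by the number and size of the exogenous parents of a single equation. Two limitations should be noted. The hardness results concern the exact set $\K$, and we make no claim about quantifications that fit the data only approximately. The algorithm treats interventional queries on one variable; whether it extends to counterfactuals in $\mathcal{P}(2,2)$ is left open.

\appendix
\section{Proofs}\label{sec:app}

\subsection*{Proof of Theorem~\ref{th:structure}}
We first rewrite Eq.~\eqref{eq:K} as a conjunction of constraints of three kinds, with rational coefficients:
\begin{enumerate}
\item[(H)] $(m_U-a)(m_V-b)=\gamma$, with $U\neq V$ and $\gamma\neq0$;
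\item[(D)] $m_U=a$ or $m_V=b$;
\item[(P)] a polynomial equation in a single bias.
\end{enumerate}
Whenever a check below fails, or the derived constants are inconsistent, we report $\K^{(c)}=\emptyset$.

\paragraph{Splitting a context into pieces.}
Fix an observed context and let $\pi$ be the empirical PMF of $\bm{X}^{(c)}$ in it. Its support has at most $|\D|$ points. In this context each $X\in\bm{X}^{(c)}$ is a function of at most two bits. Hence it is a constant, a \emph{literal} $\pm U$, a \emph{parity} $\pm UV$, or a \emph{conjunction}. By a conjunction we mean a function that takes one of its values, its \emph{special value}, at exactly one input $(U,V)=(a,b)$. The special value has probability $(1+am_U)(1+bm_V)/4$.

For each constant, check that $\pi$ gives its value probability one, and discard it. For each conjunction whose special value has $\pi$-probability zero, impose `$m_U=-a$ or $m_V=-b$', and discard it. These conditions are necessary. Once they hold, the discarded variables take the same constant values under $\theta$ and $\pi$, so it remains to match the PMF of the other variables.

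The remaining parities and conjunctions are the edges of a forest on the exogenous variables, because $M$ is a polytree. Call its connected components \emph{pieces}, and assign each literal to the piece of its input. The outputs of different pieces are independent under every $\theta$. We therefore check that $\pi$ is the product of its marginals on the pieces. It suffices to do so on the support of $\pi$, as both sides are PMFs. We can then match each piece separately.

Call the connected components formed by the parity edges \emph{clusters}. If $U\neq V$ lie in one cluster, then $UV$ is, up to a known sign, the product of the outputs on the path between them. Matching $\pi$ thus requires
\begin{equation}\label{eq:pair}
m_Um_V=\gamma_{UV}\,,
\end{equation}
where the rational $\gamma_{UV}$ is computed from $\pi$.

\paragraph{Case 1: the piece has only parities, and all $\gamma_{UV}$ vanish.}
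Then Eq.~\eqref{eq:pair} gives constraints of kind (D). The product of a non-empty set of outputs is, up to sign, the product of the vertices of odd degree in the corresponding subforest. There are at least two such vertices, so the expectation of the product vanishes under these constraints. The outputs are therefore uniform. We check that their marginal under $\pi$ is uniform, and nothing more is needed.

\paragraph{Case 2: the piece has only parities, and some $\gamma_{UV}\neq0$.}
Then $m_U\neq0$. For each $W\neq U$ in the piece, Eq.~\eqref{eq:pair} either forces $m_W=0$ or is a constraint of kind (H) between $m_W$ and $m_U$. We impose these conditions.

\paragraph{Case 3: the piece has a literal or a conjunction.}
Call the inputs of its literals and conjunctions \emph{anchors}. Every cluster of the piece contains an anchor. This is the hypothesis if there is one cluster, and otherwise every cluster meets a conjunction edge.

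Let $V$ be an anchor. There is an event $A$ on the outputs, of positive $\pi$-probability, that forces $V$ to a known value $v$: take an observed value of the literal, or the special value of the conjunction. This event depends only on $V$ and on at most one other exogenous variable, which lies outside the cluster of $V$. So for $U\neq V$ in that cluster,
\[
E[UV\,|\,A]=v\,m_U\,.
\]
The left-hand side is prescribed by $\pi$, which forces a rational value of $m_U$. We impose all these values. Each conjunction also requires $(1+am_U)(1+bm_V)$ to equal a positive rational. This is of kind (H), and we impose it too.

Call a variable \emph{fixed} if it has received a value in this way, or is joined by a path of conjunction edges to one that has. The biases of fixed variables are known rationals. We claim that any two non-fixed variables $U,V$ of the piece are joined by a path of conjunction edges. A non-fixed variable is the only anchor of its cluster, since any other anchor would fix it. So $U$ and $V$ lie in different clusters. The first conjunction edge on the path from $U$ to $V$ starts at an anchor in the cluster of $U$, hence at $U$. Its other end is then non-fixed, and the claim follows by induction on the length of the path.

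\paragraph{Completing Cases 2 and 3.}
A constraint of kind (H) makes each of its biases an invertible linear fractional function of the other. In both cases, the necessary conditions imposed so far thus make every bias of the piece a rational constant or a linear fractional function of one chosen bias $t$. The piece matches $\pi$ if and only if it gives the right probability to each point in the support of the marginal of $\pi$. These probabilities are multi-affine in the biases. Substituting and clearing denominators turns the conditions into equations of kind (P) in $t$, or into numerical checks if all variables are fixed. Their degree is at most the size of the piece. Their coefficients have polynomial length and are computed by variable elimination on the tree.

\paragraph{Collecting the contexts.}
Take the constraints from all observed contexts. Let the groups be the connected components of the graph of the (H) constraints. In each group $g$ choose a rooted spanning tree, and let $t_g$ be the bias of the root. Composing maps along the tree gives $m_U=\varphi_U(t_g)$. The coefficients are entries of products of invertible $2\times2$ rational matrices, so they have polynomial length.

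Let $S_g$ be the set of $t_g$ for which all $\varphi_U(t_g)$, $U\in g$, are finite, lie in $[-1,1]$, and satisfy the (H) and (P) constraints of the group. Finally, in each (D) constraint replace `$m_U=a$' by `$t_g=\varphi_U^{-1}(a)$', and delete this atom if $\varphi_U^{-1}(a)\notin S_g$. \qed

\subsection*{Proof of Theorem~\ref{th:universal}}
We start by modifying $\Psi$ so that it always has a solution. A \emph{mean system} is a set of equations of the forms
\[
\xi=\kappa\quad(\kappa\in\{\tfrac12,1,2\})\,,\qquad \xi\xi'=1\,,\qquad \xi+\xi'=2\xi''\,,
\]
with at most one equation of the first form for each variable. The variables of an equation need not be distinct. A \emph{solution} is a real assignment that satisfies the equations and has $1/2\leq|\xi|\leq2$ for every variable.

\begin{lem}\label{lem:mean}
From $\Psi$ one can compute in polynomial time a mean system $\Phi$, with a variable $\sigma$ that never occurs in the role of $\xi''$, and a rational solution with $\sigma=1$. In every solution $\sigma=\pm1$ and all other variables are positive. The solutions with $\sigma=-1$ are the image of those of $\Psi$ under an injective affine map.
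\end{lem}
\begin{proof}
Keep the variables of $\Psi$ and its equations $x=1$ and $xy=1$. Add three variables equal to the constants $\frac12,1,2$, and a variable $\sigma$ with $\sigma\sigma=1$. Write $\langle\xi,\xi'\rangle$ for a new variable constrained to be the mean of $\xi$ and $\xi'$. Put
\[
\tau:=\langle\langle\sigma,2\rangle,\tfrac12\rangle=(\sigma+3)/4\,.
\]
Thus $\langle\sigma,2\rangle\in\{\frac12,\frac32\}$ and $\tau\in\{\frac12,1\}$.

For each variable $x$ of $\Psi$, add $\langle\langle x,1\rangle,1\rangle$. This forces $x>0$. Indeed, if $x<0$ then $\langle x,1\rangle\in[-\frac12,\frac14]$, so it must equal $-\frac12$, and the next mean takes the forbidden value $\frac14$.

Replace each equation $x+y=z$ by
\[
\langle x,y\rangle+\langle1,\tau\rangle=2\langle\langle z,\tau\rangle,\tau\rangle\,,
\]
which says $x+y-z=2\tau-1$. Every new mean other than $\langle\sigma,2\rangle$ is a mean of numbers in $[\frac12,2]$, so it lies in that interval. For $\sigma=-1$ we recover exactly the equations of $\Psi$. For $\sigma=1$ we obtain a solution by setting all variables of $\Psi$ to one.
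\end{proof}

\paragraph{Gates.}
A \emph{gate} is an endogenous Boolean variable with a list of one or three Boolean functions of its exogenous parents. It has, respectively, one or two private endogenous parents, called \emph{switches}. Each switch copies a private Boolean exogenous variable. If all its switches are $-1$, the gate is \emph{off} and equals $1$. The other states of the switches select the functions of the list.

\paragraph{Cells.}
A \emph{cell} has one or two private exogenous variables and some Boolean functions of them, called \emph{ports}. We use four types.
\begin{center}
\begin{tabular}{lll}
\toprule
Type & Exogenous variables & Ports\\
\midrule
plain & Boolean $U$ & $U$\\
product & Boolean $U,U'$ & $U,\ U',\ UU'$\\
max & Boolean $U,U'$ & $U,\ U',\ \max(U,U')$\\
ternary & $U\in\{1,2,3\}$ & $W_1,W_2,W_3$, with $W_i=-1$ if and only if $U=i$\\
\bottomrule
\end{tabular}
\end{center}
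In each type the biases of the ports determine the exogenous PMFs. In a ternary cell they are $1-2P(U=i)$, so they can be any three numbers that are at most one and sum to one.

\paragraph{The graph.}
Let $h$ be the number of cells, which are listed below. Take a binary tree of depth $\lceil\log_2h\rceil$ with one leaf for each cell. Put a Boolean exogenous variable, a \emph{tree bit}, at each vertex. For each edge, with ends $B$ and $B'$, add a gate with function $BB'$. For each cell, with leaf $B$, add a single gate whose functions are the products $BW$, one for each port $W$ of the cell. Some Boolean exogenous variables $U$ will also have a \emph{probe}, which is a gate whose only function is $U$. No variable will have two probes.

This graph arises from a tree by subdividing edges and attaching trees at single vertices, so it is a polytree. A gate has degree at most five, a tree bit at most four, and any other node at most two. Without ternary cells the model is in $\mathcal{P}(3,2)$. With only plain and ternary cells it is in $\mathcal{P}(2,3)$.

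Each switch forms a component with its exogenous parent, and Eq.~\eqref{eq:K} just sets the PMF of that parent to the observed frequencies. All other nodes form one component, whose contexts are the joint states of the switches.

\paragraph{The data.}
A \emph{test} with constant $\gamma\in[-1,1]$ selects a function in each of $d$ gates and turns the other gates off. For every $o\in\{\pm1\}^d$ it adds to $\D$
\[
80\,(1+\gamma\,o_1\cdots o_d)
\]
copies of the record that has this context, the values $o$ at the selected gates, and $1$ at the other gates. All our constants are multiples of $1/80$, and different tests have different contexts. So for the context of a test, Eq.~\eqref{eq:K} says exactly that the selected functions have the joint PMF
\begin{equation}\label{eq:test}
2^{-d}(1+\gamma\,o_1\cdots o_d)\,.
\end{equation}

To \emph{pin} $U$ to $\gamma$, we give it a probe and run the test that selects only this probe. This imposes $m_U=\gamma$. We pin every tree bit to zero.

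To \emph{link} ports $W$ and $W'$ of different cells with constant $\gamma$, let $B_0,\dots,B_\ell$ be the path between their leaves. We run the test that selects
\[
O_0=WB_0\,,\qquad O_j=B_{j-1}B_j\quad(1\leq j\leq\ell)\,,\qquad O_{\ell+1}=B_\ell W'\,.
\]
For given $(W,W')$, the map from $(B_0,\dots,B_\ell)$ to $(O_0,\dots,O_\ell)$ is a bijection. Since the tree bits are fair, $(O_0,\dots,O_\ell)$ is uniform and independent of $(W,W')$. Moreover $O_0\cdots O_{\ell+1}=WW'$, and $W$ and $W'$ are independent. The outputs therefore have the PMF in Eq.~\eqref{eq:test} with $E[W]E[W']$ in place of $\gamma$. Hence the link imposes exactly
\[
E[W]\,E[W']=\gamma\,.
\]
As $\ell\leq2\lceil\log_2h\rceil$, a link uses $80\cdot2^{\ell+2}=O(h^2)$ records.

\paragraph{Encoding the variables of $\Phi$.}
For each variable take two plain cells and link them with constant $1/4$. Their biases are then $\xi/2$ and $1/(2\xi)$ for a unique real $\xi$. They both lie in $[-1,1]$ exactly when $1/2\leq|\xi|\leq2$.

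We can now \emph{set} the bias of a port of another cell to $\lambda\xi$, by linking it to the second of these cells with constant $\lambda/2$. We can set it to $\lambda/\xi$ by linking it to the first with the same constant.

\paragraph{Encoding the equations of $\Phi$.}
For $\xi=\kappa$, pin the first cell of $\xi$ to $\kappa/2$. For $\xi\xi'=1$, take a new plain cell and set its bias both to $\xi/2$ and to $1/(2\xi')$. For $\xi+\xi'=2\xi''$ we use three new cells, in one of two ways.

In $\mathcal{P}(3,2)$, take two product cells. Set the first two ports of one to $\xi/2$ and $1/(2\xi')$, and those of the other to $\xi/2$ and $1/(2\xi'')$. Their third ports have biases $\xi/(4\xi')$ and $\xi/(4\xi'')$. Take also a max cell, and link its first port to the port of bias $\xi/(4\xi')$ with constant $1/16$. This gives it the bias $\xi'/(4\xi)$, which lies in $[-1,1]$. Pin its second port to $-3/5$, so that it equals $1$ with probability $1/5$. Its third port then has bias
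\[
\frac15+\frac45\cdot\frac{\xi'}{4\xi}=\frac{\xi+\xi'}{5\xi}\,.
\]
Link this port to the port of bias $\xi/(4\xi'')$ with constant $1/10$. The link says $(\xi+\xi')/(20\xi'')=1/10$, which is the required equation.

In $\mathcal{P}(2,3)$, take two ternary cells. Set the first two ports of one to $\xi/8$ and $\xi'/8$, and both of those of the other to $\xi''/8$. Their third ports have biases $1-(\xi+\xi')/8$ and $1-\xi''/4$. Link each of them to the same new plain cell with constant $1/2$. This forces them to be equal, which is the required equation. Conversely, every solution of $\Phi$ has $\xi''\in[\frac12,2]$ by Lemma~\ref{lem:mean}. The common bias then lies in $[\frac12,\frac78]$ and that of the plain cell in $[\frac47,1]$, so all three cells have valid PMFs.

\paragraph{The query.}
Take a last plain cell, with variable $T$, and set its bias to $\sigma$. This is a valid bias in every solution of $\Phi$. Give $T$ a probe $Y$, which no test selects, and let $S$ be the switch of $Y$. Then
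\[
q=P(Y=-1\,|\,\mathrm{do}(S=1))=P(T=-1)=(1-\sigma)/2\,.
\]

\paragraph{Conclusion.}
The numbers of cells and tests are linear in the size of $\Phi$, so the construction takes polynomial time. Every point of $\K$ yields a solution of $\Phi$, by doubling the bias of the first cell of each variable. Conversely, every solution extends in exactly one way to a point of $\K$, through rational functions with non-vanishing denominators. So $\K$ is homeomorphic to the solution set of $\Phi$, and Lemma~\ref{lem:mean} gives (i)--(iii). For (iv), use the probe $Y$ to pin $T$ to $-1$.

To obtain joint surjectivity, multiply the output of each gate by a new private Boolean exogenous variable. Every joint state of the switches and gates can then be produced. Add one record in which all gates are off and equal $1$. For its context, Eq.~\eqref{eq:K} holds exactly when all the new variables equal $1$ almost surely, and the rest of the argument is unchanged. \qed

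\subsection*{Proof of Theorem~\ref{th:main}}
\paragraph{Membership.}
It suffices to impose Eq.~\eqref{eq:K} where $n(\bm{x},\bm{z})>0$, because these frequencies already sum to one in each observed context. This leaves at most $|\D|$ equations for each component. Variable elimination on the polytree gives arithmetic circuits of polynomial size, in the entries of $\theta$, for their left-hand sides and for $q$. With one real variable for each circuit node, `$\theta\in\K$ and $q(\theta)\geq p$' becomes an existential formula of polynomial size. The case $p=0$ is $M$-compatibility.

\paragraph{Part (b).}
Each of these classes contains $\mathcal{P}(3,2)$ or $\mathcal{P}(2,3)$. By Thm.~\ref{th:universal}(i)--(iii), the bounds are $[0,1]$ if $\Psi$ has a solution and $[0,0]$ otherwise. Item (iv) gives the hardness of $M$-compatibility. The last sentence of that theorem gives the jointly surjective case.

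\paragraph{Part (a): one component.}
We show how to test whether $\K^{(c)}$ is empty. We also show how to optimise over $\K^{(c)}$, within $\delta$, the expectation of a given rational-valued function of the exogenous parents of one endogenous variable. For $k=1$ both tasks are linear programs.

For $k=r=2$, apply Thm.~\ref{th:structure}. Regard its atoms as propositional variables. Take its clauses, and add clauses saying that no two distinct atoms of one group are both true. This is a 2-CNF formula. Given a satisfying assignment, let $A_g=\{a\}$ if the atom `$t_g=a$' is true, and let $A_g=S_g$ if no atom of $g$ is true.

The admissible parameter vectors are exactly the union of the products $\prod_gA_g$. Indeed, an admissible vector lies in the product given by the truth values of the atoms at that vector. Conversely, every point of a product satisfies the original clauses, since they contain no negations. So $\K^{(c)}\neq\emptyset$ if and only if the formula is satisfiable and all $S_g$ are non-empty. Both conditions can be tested in polynomial time. We use here that 2-SAT is polynomial \cite{apt}, and that so is deciding existential sentences over the reals with a fixed number of variables and densely written polynomials \cite{renegar}.

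Now let $\K^{(c)}\neq\emptyset$. The exogenous parents of an endogenous variable lie in at most two groups. There are polynomially many ways to assign the atoms of these groups with at most one true atom in each. A 2-SAT test tells which of them extend to a satisfying assignment. The projection of the admissible set on these groups is the union of the corresponding products of sets $A_g$. Whether the expectation can exceed a given rational is thus an existential sentence of polynomial size in at most two parameters and two biases. Bisection finds the optimum within $\delta$, in time polynomial in the input size and $\log(1/\delta)$.

\paragraph{Part (a): propagation.}
Remove the arcs entering the intervened variables, and consider $Y$ and its ancestors. They form a tree directed towards $Y$. Different parents of a node have disjoint sets of ancestors, so they are independent under every $\theta$.

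Two endogenous nodes of this tree are joined by a path of arcs between endogenous nodes. They therefore lie in different components, as otherwise the graph would contain a second path between them.

Let $X$ be a non-intervened endogenous node of the tree, in component $c$. Its bias after the intervention is
\[
F_X(\theta^{(c)},b_1,\dots,b_d)\,,
\]
where $\theta^{(c)}\in\K^{(c)}$ and $b_1,\dots,b_d$ are the biases of its endogenous parents. These $d+1$ arguments depend on disjoint sets of components. Since $\K=\prod_c\K^{(c)}$, they vary independently. The function $F_X$ is affine in each $b_i$, so its extrema are attained with each $b_i$ at its own minimum or maximum. There are $2^d$ such choices, no more than the size of the table of $X$. For each choice, optimising over $\theta^{(c)}$ is a task of the kind just solved.

We can thus compute the extreme biases from the leaves towards $Y$, starting from the known values of the intervened nodes. At each node, return numbers in $[-1,1]$ with $O(\log(1/\delta))$ bits and local error at most $\delta$. Since $X$ takes the values $\pm1$, the slope of $F_X$ in each $b_i$ lies in $[-1,1]$. The error at $X$ is hence at most $\delta$ plus the sum of the errors at its parents. With $N$ endogenous nodes, the error at $Y$ is at most $N\delta$. Take $\delta=\varepsilon/N$ and use $q=(1+yE[Y])/2$. \qed

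\subsection*{Proof of Corollary~\ref{cor:main}}
All the lower bounds follow from the gap in Thm.~\ref{th:main}(b). Non-identifiability is in \ER{} because it asserts that there are $\theta,\theta'\in\K$ with $q(\theta)<q(\theta')$, which is expressed as in the membership proof. \qed

\subsection*{Proof of Theorem~\ref{th:positive}}
As in the propagation argument, the ancestors of $Y$ after the intervention form a tree in which the parents of each node are independent. This does not depend on the cardinalities. The PMF of a non-intervened node $X$ is thus obtained from those of its endogenous parents and from the table
\[
P_\theta\big(f_X(\bm{w},\bm{U}_X)=x\big)\,,
\]
where $f_X$ is the SE of $X$, $\bm{w}$ a state of its endogenous parents, and $\bm{U}_X$ its exogenous parents. By hypothesis, $\bm{w}$ extends to an observed context $\bm{z}$ of the component $c$ of $X$. The table entry is a marginal of $Q^{(c)}_\theta(\cdot|\bm{z})$, so Eq.~\eqref{eq:K} gives it from the data. One pass towards $Y$ evaluates the query. \qed

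\subsection*{Proof of Theorem~\ref{th:exact}}
Let $\xi_1,\dots,\xi_N$ be the variables of the system $\Phi$ of Lemma~\ref{lem:mean}, with $\xi_1=\sigma$. Note that $N\geq4$. Let $U=(I,A,T)$ and $V=(J,B)$, where $I,J\in\{1,\dots,N\}$ and $A,T,B$ are Boolean. Let $X=W$. Each state of $X$ selects a Boolean function of $(U,V)$ as the value of $Y$. All states but one occur in $8N^2$ records.

For each $i$, use one state with $Y=-1$ exactly when $I=i$, and one with $Y=-1$ exactly when $J=i$. Give each of them $8N$ records with $Y=-1$. This makes $I$ and $J$ uniform. Put $\alpha_i=E[A|I=i]$, $\beta_j=E[B|J=j]$ and $\eta_i=E[T|I=i]$.

Each further observed state is specified by $d\leq4$ distinct values of $(I,J)$, a Boolean function for each of them, and a constant $\gamma\in\{0,\frac14,\frac12,1\}$. At these values of $(I,J)$, $Y$ equals the given function; elsewhere $Y=1$. Then $P(Y=-1)=(d-s)/(2N^2)$, where $s$ is the sum of the conditional expectations of the $d$ functions. Giving this state $4(d-\gamma)$ records with $Y=-1$ imposes $s=\gamma$. We use the following states, where $i'$ is any index different from $i$.
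\begin{center}
\begin{tabular}{lll}
\toprule
For each & Values of $(I,J)$ and functions & Constraint\\
\midrule
$i$ & $(i,i):AB$ & $\alpha_i\beta_i=1/4$\\
$\xi_i=\kappa$ & $(i,1):A$ & $\alpha_i=\kappa/2$\\
$\xi_i\xi_j=1$ & $(i,1):A$;\quad $(i',j):-B$ & $\alpha_i-\beta_j=0$\\
$\xi_i+\xi_j=2\xi_l$ & $(i,1),(j,2):A$;\quad $(l,3),(l,4):-A$ & $\alpha_i+\alpha_j-2\alpha_l=0$\\
$i$ & $(i,1):T$;\quad $(1,2),(1,3):-A$ & $\eta_i-2\alpha_1=0$\\
\bottomrule
\end{tabular}
\end{center}
These constraints hold exactly when $\xi_i:=2\alpha_i$ is a solution of $\Phi$, $\beta_i=1/(2\xi_i)$, and $\eta_i=\sigma$ for all $i$. As $\sigma=\pm1$, the last condition means that $T=\sigma$ almost surely. Every solution of $\Phi$ is realised in this way, so $\K\neq\emptyset$.

At the one unobserved state $x^*$, let $Y=T$. Then $P(Y=-1\,|\,\mathrm{do}(x^*))=(1-\sigma)/2$, and Lemma~\ref{lem:mean} gives the gap. On $\K$, the PMF of $X$ and that of $Y$ given each observed state of $X$ are the empirical ones, and hence so is the joint PMF. Every selected function is non-constant, so the model is jointly surjective. \qed

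\begin{thebibliography}{99}
\bibitem{aam} M.~Abrahamsen, A.~Adamaszek, and T.~Miltzow. The art gallery problem is \ER-complete. In \emph{Proceedings of STOC}, 2018. Numbering as in arXiv:1704.06969.
\bibitem{apt} B.~Aspvall, M.~F. Plass, and R.~E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Information Processing Letters}, 8, 1979.
\bibitem{blaser} M.~Bl\"aser, J.~D\"orfler, M.~Li\'skiewicz, and B.~van der Zander. Probabilistic and causal satisfiability: constraining the model. In \emph{Proceedings of ICALP}, 2025.
\bibitem{canny} J.~Canny. Some algebraic and geometric computations in PSPACE. In \emph{Proceedings of STOC}, 1988.
\bibitem{cooper} M.~C. Cooper, D.~A. Cohen, and P.~G. Jeavons. Characterising tractable constraints. \emph{Artificial Intelligence}, 65, 1994.
\bibitem{rocha} J.~C.~F. da Rocha and F.~G. Cozman. Inference with separately specified sets of probabilities in credal networks. In \emph{Proceedings of UAI}, 2002.
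\bibitem{duarte} G.~Duarte, N.~Finkelstein, D.~Knox, J.~Mummolo, and I.~Shpitser. An automated approach to causal inference in discrete settings. \emph{Journal of the American Statistical Association}, 119, 2024.
\bibitem{twou} E.~Fagiuoli and M.~Zaffalon. 2U: an exact interval propagation algorithm for polytrees with binary variables. \emph{Artificial Intelligence}, 106, 1998.
\bibitem{maua} D.~D. Mau\'a, C.~P. de Campos, A.~Benavoli, and A.~Antonucci. Probabilistic inference in credal networks: new complexity results. \emph{Journal of Artificial Intelligence Research}, 50, 2014.
\bibitem{mosse} M.~Moss\'e, D.~Ibeling, and T.~Icard. Is causal reasoning harder than probabilistic reasoning? \emph{The Review of Symbolic Logic}, 17, 2024.
\bibitem{renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{Journal of Symbolic Computation}, 13, 1992.
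\bibitem{rossetto} E.~Rossetto and A.~Antonucci. Partial identification under causal orders by linear programming. arXiv:2608.24427, 2026.
\bibitem{tian} J.~Tian. \emph{Studies in Causal Reasoning and Learning}. PhD thesis, UCLA, 2002.
\bibitem{cem} M.~Zaffalon, A.~Antonucci, and R.~Caba\~nas. Causal expectation-maximisation. In \emph{NeurIPS WHY-21 Workshop}, 2021. First posted on arXiv in November 2020.
\bibitem{journal} M.~Zaffalon, A.~Antonucci, R.~Caba\~nas, D.~Huber, and D.~Azzimonti. Efficient computation of counterfactual bounds. \emph{International Journal of Approximate Reasoning}, 2024. arXiv:2307.08304.
\bibitem{zhang} J.~Zhang, J.~Tian, and E.~Bareinboim. Partial counterfactual identification from observational and experimental data. In \emph{Proceedings of ICML}, 2022.
\end{thebibliography}
\end{document}
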